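# Routing Correlated Sensor Data on Doubling and Minor-Free Networks: an O((log log m)³)-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlated sensor readings can be compressed together when they share a link. The load of the link is then a monotone submodular function of the streams it carries, such as their joint entropy. We study the problem of routing $m$ given streams through an undirected network at minimum total cost, with one arbitrary load function, given by a value oracle, for all links. To our knowledge, the best published approximation ratio is logarithmic, even on planar networks. We give a randomized polynomial-time algorithm whose expected cost is $O((\log\log m)^3)$ times the optimum whenever the network has bounded doubling dimension or excludes a fixed minor. Streams may have different destinations, and correlations may have any range. The proof shows that, at most locations and scales, the load function is nearly additive on the sets that a fractional solution uses. The same ratio follows for uniform multicommodity buy-at-bulk design on these networks, and for the worst expected cost over several models of the environment.

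**Keywords:** Sensor networks, correlated data, communication cost, submodularity, padded decompositions, approximation algorithms

## 1 Introduction

A probabilistic model of a spatial phenomenon tells us which readings are informative. It also tells us how much data has to be sent, because a node that forwards several correlated readings can compress them jointly.

Krause, Guestrin, Gupta and Kleinberg (2010) use such a model to choose sensor locations. They charge a placement the cost of a Steiner tree, with each link weighted by its expected number of transmissions. A link therefore costs the same whether it carries one reading or a thousand independent ones. They close by asking for more general notions of communication cost.

We consider the cost suggested by their own statistical model: each link is charged for the information it carries. This is the information network design problem of Hayrapetyan, Swamy and Tardos (2005). Identical readings should follow a Steiner tree, and independent readings should follow shortest paths. For general correlations, the available method is to embed the network into a random tree (Awerbuch and Azar, 1997; Fakcharoenphol et al., 2004). It pays once per distance scale, and its logarithmic distortion is unavoidable already for planar graphs (Gupta et al., 2004).

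We avoid paying at every scale. Krause et al. replace a submodular function by a modular one under the *assumption* that distant sensors are nearly independent. We show that a different modular approximation holds, on average over scales, for *every* monotone submodular load. Our contributions are:

- An $O((\log\log m)^3)$-approximation for routing $m$ streams with monotone submodular loads, on networks of bounded doubling dimension and on networks excluding a fixed minor, including planar networks.
- A rounding procedure that never evaluates the load function, and so serves many models of the environment at once.
- The same ratio, on the same networks, for uniform multicommodity buy-at-bulk and for sensor selection with submodular penalties.

The results are theoretical, and the hidden constants are very large. We do not solve placement under a general information quota; Section 6 explains the obstacle.

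## 2 Problem statement

We are given a connected undirected graph $\mathcal G=(\mathcal V,E)$ with link costs $c_e>0$. Its shortest-path distance is $d$, and $B(x,r)$ denotes a closed ball. There is a set $J$ of $m\ge16$ *streams*, and stream $j$ must travel from $s_j$ to $t_j\ne s_j$. In data gathering, every $t_j$ is the base station. A *routing* $\mathcal P$ chooses a path $P_j$ for each stream. The paths need not form a tree. We minimize

$$\mathrm c_f(\mathcal P)=\sum_{e\in E}c_e\,f(\{j:e\in P_j\}).\tag{1}$$

### 2.1 What is the load of a link?

The load $f:2^J\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$, and is given by a value oracle. One example is the joint entropy of quantized readings. Another is $\frac12\log\det(I+\sigma^{-2}\Sigma_{SS})$, the information in noisy readings of a Gaussian process. With a common destination and $f(S)=1$ for all $S\neq\emptyset$, the minimum of (1) is the cost used by Krause et al.

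### 2.2 Which communication graphs are allowed?

Let $\varepsilon_0>0$ be the absolute constant fixed in the Appendix. We call $\mathcal G$ *$(\beta,L)$-structured* if it has two properties.

1. *Padded decompositions.* For every $\Delta>0$, we can sample in polynomial time a partition into clusters of diameter at most $\Delta$ that splits each ball $B(x,r)$ with probability at most $\beta r/\Delta$.
2. *Short labels.* For every $R>0$, each vertex $x$ has a list of at most $L$ names $h$, each with a number $d_h(x)\in[0,2R]$. The minimum of $d_h(x)+d_h(y)$ over common names is always at least $d(x,y)$. It is at most $d(x,y)+\varepsilon_0R$ when $d(x,y)\le R$.

The labels are used only in the analysis.

**Lemma 1.** *Graphs whose metric has bounded doubling dimension, and graphs excluding a fixed minor, are $(O(1),O(1))$-structured. Any subdivision of a $(\beta,L)$-structured graph is $(O(\beta),O(L))$-structured.*

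Proofs omitted from the main text are in the Appendix. From now on, constants may depend on $\beta,L\ge1$.

## 3 Problem structure in correlated routing

For submodular $h$ with $h(\emptyset)=0$, the *Lovász extension* is

$$\hat h(x)=\int_0^\infty h(\{j:x(j)>\tau\})\,d\tau,\qquad x\in\mathbb R^J_{\ge0}.$$

We use the following standard facts (Fujishige, 2005). The extension is positively homogeneous and convex, hence subadditive. It satisfies $\hat h(x\vee y)+\hat h(x\wedge y)\le\hat h(x)+\hat h(y)$, and it is monotone if $h$ is. For each $x\ge0$ there is a *greedy vector* $w\ge0$ with $w\cdot x=\hat f(x)$ and $w(S)\le f(S)$ for all $S$.

### 3.1 A convex relaxation

Put $\ell_j=d(s_j,t_j)$ and form the classes $J_a=\{j:m^{3a}\le\ell_j<m^{3a+3}\}$. Stream $j$ sends one unit of flow, using only edges of cost at most $m\ell_j$ with both ends in $B(s_j,m\ell_j)$. Let $x_e(j)$ be its flow on $e$, and define

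$$\mathrm{LP}_f(x)=\sum_a\sum_e c_e\,\hat f(x_e\mathbf 1_{J_a}).$$

The ellipsoid method minimizes this convex function in polynomial time.

**Lemma 2.** *For every routing $\mathcal P$ there is a feasible $x$ with $\mathrm{LP}_f(x)\le6\,\mathrm c_f(\mathcal P)$ for all loads $f$.*

### 3.2 Modular approximation at most scales

Suppose a region $C$ is divided into cells $q$, with nonnegative vectors satisfying $\rho_C\le\sum_q\rho_q$. Think of $\rho_q(j)$ as the presence of stream $j$ in $q$. Let $w$ be a greedy vector for $\rho_C$. Then $g=f-w$ is nonnegative and submodular, and

$$\sum_q\hat f(\rho_q)-\hat f(\rho_C)=\sum_q\hat g(\rho_q)+w\cdot\Big(\sum_q\rho_q-\rho_C\Big).\tag{2}$$

The left side telescopes over a hierarchy of regions. Where it is small, $f$ nearly equals the modular function $w$ on the level sets of the $\rho_q$. By submodularity of $g$, the same holds for sets built from them by a few unions and intersections. The cost of such a set can then be bounded one stream at a time.

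## 4 Approximation algorithm

The algorithm has four steps.

1. Solve the relaxation and decompose each flow into a distribution over simple paths.
2. For each stream, measure at each location and scale how much flow *leaks* away from a single thin strand.
3. Follow the strand from coarse scales to fine ones, and stop where enough leak has accumulated.
4. Connect the stopping places through relays shared by all streams.

**Theorem 3.** *On $(\beta,L)$-structured graphs with fixed $\beta$ and $L$, the algorithm runs in expected polynomial time and has expected cost $O((\log\log m)^3)\cdot\min_{\mathcal P}\mathrm c_f(\mathcal P)$. In particular, this holds for bounded doubling dimension and for any fixed excluded minor.*

By Lemma 2, it suffices to prove the following statement about steps 2–4.

**Theorem 4.** *On these graphs, any feasible $x$ can be rounded, without access to $f$, to a random routing with $\mathbb E\,\mathrm c_f(\mathcal P)\le O((\log\log m)^3)\,\mathrm{LP}_f(x)$ for every load $f$.*

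### 4.1 Scales and leaks

By subadditivity, we may round each class separately. Fix a class, and write $\mathrm{LP}$ for its part of the relaxation. The constants $\varepsilon,\eta,\theta,R_0$ are chosen in the Appendix.

Rescale so that $mR_0\le\ell_j\le m^4R_0$, and subdivide edges into pieces of length at most 1. Only polynomially many of the new vertices are ever examined. Put $R_k=100^kR_0$. Let $H=O(\log m)$ be least with $R_H\ge1000m^5R_0$, and set

$$\delta=\frac1{100(1+\log_2H)}.$$

For $k\ge1$, let $k^+$ be $k$ plus the largest power of two dividing $k$. The *window* of $k$ is $W(k)=[k,\min(k^+,H)]$. Each level lies in at most $1+\log_2H$ windows. At most that many windows $W(k),W(k^+),\dots$ cover $[k,H]$.

Fix a stream from $s$ to $t$, and let $\gamma$ be a random path from its distribution. The *mass* of a set of paths is its probability. The *excess* $\mathrm{exc}(x,y,z)$ is the minimum of $d(x,y)+d(y,z)-d(x,z)$ over all orderings of the three points. For a vertex $p$ and a level $k$, with $R=R_k$, we use these terms.

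- A vertex $y$ is *$k$-heavy* if $\gamma$ meets $B(y,\eta R)$ with probability at least $\theta$.
- A path is *wild* at $(p,k)$ if it contains some $z\in B(p,20R)$ with $\mathrm{exc}(y,y',z)\ge\varepsilon R$ for two $k$-heavy vertices $y,y'\in B(p,20R)$. Otherwise it is *tame*, and so are its subpaths.
- The pair $(p,k)$ is *diffuse* if, with probability at least $1/100$, $\gamma$ has a subpath in $B(p,20R)$ of diameter at least $\varepsilon R$ containing no $k$-heavy vertex.

Set $\mathrm{leak}(p,k)=1$ if $(p,k)$ is diffuse. Otherwise, let it be the mass of the wild paths.

### 4.2 Following the flow

A *segment* is an ordered pair $(y,y')$ of vertices, called its *gates*, together with a level $k$. Its *base* is $y$. We grow trees of segments, in which children are one level below their parent.

A segment *stops* if $k=0$, or if the leaks at its own base and at the bases of its ancestors with levels in $W(k)$ sum to at least $\delta$. Each leak is taken at the level of its segment. A stopped segment creates the *anchor* $(y,k)$.

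In a segment that does not stop, we move each gate to a nearest $k$-heavy vertex, with a fixed tie rule. Call the results $a,b$. The vertices $s,t$ are heavy at all levels and never move. Put

$$\ell=d(a,b),\qquad \xi(z)=\tfrac12\big(d(a,z)-d(b,z)+\ell\big).$$

A path is *odd* for $(a,b)$ if an odd number of its edges inside $B(a,2\ell)$ join $\{\xi<\ell/2\}$ to $\{\xi\ge\ell/2\}$. Parity distinguishes paths that pass through from paths that turn back.

A family of *curves* consists of one subpath from each of some paths in the distribution, with inherited masses. The segment is *valid* for a family $\mathcal O$ if:

- $R_k/100\le\ell\le R_k$;
- every curve in $\mathcal O$ is tame at $(y,k)$ and odd for $(a,b)$;
- every end $z$ of such a curve lies in $\{a,b\}\cap\{s,t\}$ or satisfies $d(a,z)+d(z,b)\ge1.1\ell$.

Throughout, $O(\varepsilon R)$ hides only absolute constants.

**Lemma 5.** *Suppose an unstopped level-$k$ segment is valid for a family $\mathcal O$ of mass at least $1/10$. Put $M=\lceil4\ell/R_{k-1}\rceil$. We can find $a=y_0,y_1,\dots,y_M=b$ such that:*

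1. *$d(y_i,y_{i'})=|i-i'|\ell/M+O(\varepsilon R_k)$, and every curve in $\mathcal O$ passes within $O(\varepsilon R_k)$ of every $y_i$.*
2. *If the child $(y_{i-1},y_i)$ does not stop, its gates move by $O(\varepsilon R_k)$. It is valid for those curves of $\mathcal O$ that are tame at $(y_{i-1},k-1)$.*

The leaks of an unstopped segment and all its ancestors sum to at most $1/100$. So if a root is valid with mass at least $1/5$, Lemma 5 applies throughout its tree. Since $M\le400$, the tree has polynomial size.

### 4.3 Choosing the roots

The flow may make a long detour, so the top level can lie far above the scale of $d(s,t)$. Define $k_0$ by $R_{k_0-1}\le d(s,t)<R_{k_0}$.

**Lemma 6.** *We can find $k^*\in[k_0,H]$ for which one of the following holds:*

- *(a) $k^*=k_0$, $\mathrm{leak}(s,k_0)<\delta$, and the level-$k_0$ segment $(s,t)$ is valid with mass at least $1/5$;*
- *(b) $\sum_{i\in W(k^*)}\mathrm{leak}(s,i)\ge\delta$.*

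*In both cases, paths of total mass at least $1/2$ reach distance $R_{k^*-1}$ from $s$ and also reach that distance from $t$.*

In case (a), we grow a tree from $(s,t)$. In case (b), we create anchors $(s,k^*)$ and $(t,k^*)$.

**Lemma 7.** *Let $1\le k<k^*$ and $\mathrm{leak}(s,k)<\delta$. We can find a level-$k$ segment $(s,b)$ that is valid with mass at least $1/5$, for subpaths of the paths in the last sentence of Lemma 6. The same holds at $t$.*

For every $k<k^*$ we create a root at $s$. It is just the anchor $(s,k)$ if $k=0$ or $\mathrm{leak}(s,k)\ge\delta$. Otherwise it is the segment of Lemma 7, and we grow its tree. We do the same at $t$.

### 4.4 Connecting the anchors

Neighboring anchors can have very different levels. We let the route change level near the boundaries of shared random partitions.

For each $k$, sample a padded decomposition $\mathcal W_k$ of diameter $R_k/10^5$, common to all streams. The *requests* of a stream are its anchors and the following *hooks*. Let $(p,k)$ and $(p',k')$ be anchors of the stream with $d(p,p')\le10R_k$. For each $k'\le i\le k$, we add $(p',i)$ if $\mathcal W_k$ splits $B(p',10R_{i+1})$.

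Two requests $(p,i)$ and $(p',i')$ are *linked* if $|i-i'|\le1$ and $d(p,p')\le10R_{\max(i,i')}$.

**Lemma 8.** *A sequence of links joins $(s,0)$ to $(t,0)$.*

Finally, for each level $i$ take a sequence of independent padded decompositions of diameter $10^6\beta R_i$, again common to all streams. Fix one vertex in each cluster. The *relay* of $(p,i)$ is the fixed vertex of $p$'s cluster in the first decomposition that does not split $B(p,2000R_i)$.

The stream travels along shortest paths from $s$, through the relays of the sequence in Lemma 8, to $t$. Removing cycles gives a path in the original graph.

## 5 Robust routing

Correlations may change after deployment. Suppose we have candidate loads $f_1,\dots,f_r$.

**Theorem 9.** *On the graphs of Theorem 3, we can sample in expected polynomial time a routing $\mathcal P$ with*

$$\max_i\mathbb E\,\mathrm c_{f_i}(\mathcal P)\le O((\log\log m)^3)\,\min_{\mathcal P^*}\max_i\mathrm c_{f_i}(\mathcal P^*).$$

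*The factor does not depend on $r$.*

*Proof.* Minimize the convex function $\max_i\mathrm{LP}_{f_i}(x)$, and apply Lemma 2 and Theorem 4. ∎

## 6 Other network design problems

**Corollary 10.** *On the graphs of Theorem 3, the following problems have randomized $O((\log\log m)^3)$-approximations.*

1. *Uniform multicommodity buy-at-bulk: link $e$ costs $c_e\phi(\text{total demand on }e)$, where $\phi$ is concave and nondecreasing with $\phi(0)=0$.*
2. *Fixing routes to minimize the expected cost of the links used by a random set of active streams, drawn from an explicit distribution.*
3. *Choosing and routing $\mathcal A\subseteq J$ to minimize routing cost plus $\Pi(J\setminus\mathcal A)$, where $\Pi$ is monotone submodular with $\Pi(\emptyset)=0$.*

*Proof.* The first two are instances of (1). For the third, let stream $j$ send $1-z(j)$ units and add $\hat\Pi(z)$ to the relaxation. Dropping the streams with $z(j)\ge1/2$ costs at most $2\hat\Pi(z)$. Scale the other flows to one unit, which at most doubles them, and round. ∎

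A quota cannot replace the penalty. On a single link, minimizing $f(\mathcal A)$ subject to $|\mathcal A|\ge Q$ has no $o(\sqrt{m/\log m})$-approximation with polynomially many queries (Svitkina and Fleischer, 2011).

Some restriction on the graph is also needed. On general $n$-vertex graphs, uniform buy-at-bulk is hard to approximate within $\log^{1/4-\epsilon}n$, for each fixed $\epsilon>0$, unless NP has quasipolynomial-time Las Vegas algorithms (Andrews, 2004).

## 7 Related work

### 7.1 Sensor placement and correlated data gathering

For the tree cost of Krause et al., logarithmic guarantees without locality now follow from the submodular orienteering algorithm of Belgi and Nutov (2026). There, the submodular function is a reward. Here it is a cost on every link.

Cristescu et al. (2006) study gathering with joint compression. Goel and Estrin (2003) treat loads that are concave in the number of streams. Hayrapetyan et al. (2005) introduce the set-function model and give constant factors for special cases. Barman et al. (2014) treat special coverage functions.

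### 7.2 Buy-at-bulk and submodular allocation

Single-sink uniform buy-at-bulk has a constant-factor approximation (Guha et al., 2001). For many destinations, Srinivasagopalan et al. (2011) and Filtser (2024) give oblivious logarithmic bounds on planar and minor-free graphs. Czumaj et al. (2011) give quasipolynomial-time schemes for restricted geometric instances.

The closest rounding results are those of Bosman and Olver (2020) for submodular joint replenishment and of Abbasi et al. (2022) for submodular facility location. Both obtain doubly logarithmic ratios using the Lovász extension. They choose a day or a facility for each demand, whereas we must choose a whole path. Our windows adapt the aligned dyadic intervals of Bosman and Olver.

### 7.3 Multiscale analysis

The principle that a curve is nearly straight at most locations and scales is due to Jones (1990). Hahlomaa (2005) and Schul (2007) develop metric versions using triples of points. Telescoping a convexity gap is the idea behind coarse differentiation (Eskin et al., 2012). Our hooks are inspired by the portals of Arora (1998). The new ingredient is Proposition 13, which bounds departures from straightness for many flows at once under an arbitrary submodular load.

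## 8 Conclusions

On doubling and minor-free networks, streams with arbitrary monotone submodular loads can be routed within $O((\log\log m)^3)$ of the optimal cost. No assumption on the range of the correlations is required.

**Future work** We do not know whether a constant factor is possible, or whether padded decompositions suffice without labels. It would also be useful to identify sensing objectives for which placement under a quota can be combined with cost (1).

## APPENDIX

Let $\varepsilon$ be a sufficiently small absolute constant and put $\varepsilon_0=\varepsilon/10^5$. With $\beta$ the parameter of the subdivided graph, choose the following in order:

- $\eta=\varepsilon/(10^7\beta)$;
- integers $\kappa_1,\kappa_2$ with $100^{-\kappa_1}\in(\varepsilon/10^4,\varepsilon/100]$ and $100^{\kappa_2}\ge36000\beta$;
- $N=\lceil8000\cdot100^{\kappa_2}/\varepsilon\rceil$, $\theta=1/(2N)$ and $A=100^{\kappa_2}+20$;
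- an integer $\kappa$ with $100^{\kappa}\ge\max(100/\eta,\,30\beta A)$, and $R_0=100^{\kappa+1}$.

### A.1 Preliminaries

*Proof of Lemma 1.* The required decompositions are given by Gupta et al. (2003) for doubling metrics and by Abraham et al. (2014) for minor-free graphs. In a doubling metric, label $x$ by the points of an $\varepsilon_0R/2$-net within distance $2R$, with their distances.

For a fixed excluded minor and fixed $\epsilon>0$, Chang et al. (2024) construct $O(1)$ trees whose distances dominate $d$, such that each pair is stretched by at most $1+\epsilon$ in some tree. Take $\epsilon=\varepsilon_0/2$. Root each tree and mark all points, including points inside edges, whose depth is a multiple of $\varepsilon_0R/4$. Label $x$ by its marked ancestors within tree distance $2R$. The first mark at or above a lowest common ancestor gives the required estimate.

For subdivisions, view edges as intervals. A point inherits the labels of both ends of its edge, with the distance to that end added, and discards values above $2R$. It also lists the marks within $2R$ among marks spaced $\varepsilon_0R/2$ apart along its edge. These are valid labels.

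To partition at scale $\Delta$, first partition $\mathcal V$ at scale $\Delta/2$. Break each edge longer than $\Delta/4$ into pieces with lengths in $[\Delta/8,\Delta/4]$, and make the break points singleton clusters. Shorter edges count as single pieces. Draw one uniform $\alpha\in[1/3,2/3]$. On every piece, assign the first $\alpha$ fraction to the cluster of one end and the rest to the cluster of the other. Diameters are at most $\Delta$.

Let $r<\Delta/24$. A split ball $B(x,r)$ contains the switching point of a piece whose ends lie in different clusters. This point may be reached directly along the piece containing $x$. If that piece has length $c$, the probability is at most $O(\beta c/\Delta)\cdot6r/c$. Otherwise the point is reached through an end, so its piece is an original edge of length at most $3r$. Then $\mathcal V\cap B(x,4r)$ is split, which has probability $O(\beta r/\Delta)$. ∎

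*Proof of Lemma 2.* Write $Z=\mathrm c_f(\mathcal P)$, so that $\ell_jf(\{j\})\le Z$. Replace each $P_j$ longer than $m\ell_j$ by a shortest path. Each replacement adds at most $Z/m$. The new routing is feasible for the relaxation and costs at most $2Z$.

Let $J_{>a}=J_{a+2}\cup J_{a+4}\cup\cdots$. For every $T\subseteq J$,

$$f(T\cap J_a)\le f(T\cap(J_a\cup J_{>a}))-f(T\cap J_{>a})+\mathbf 1[T\cap J_a\ne\emptyset]\,f(J_{>a}).$$

Apply this on every edge. The differences telescope for each parity of $a$ and contribute at most $4Z$. Paths of class $a$ have total length at most $m^{3a+5}$. So the last terms contribute at most $\sum_j2\ell_jf(\{j\})/m\le2Z$. ∎

### A.2 The route exists

We use two facts repeatedly.

- **Parity.** The number of edges of a path with exactly one end in a vertex set $S$ has the parity of the number of ends of the path in $S$.
- **Density.** Suppose $(p,k)$ is not diffuse. Then any family of curves in $B(p,20R_k)$, of mass at least $1/100$ and diameters at least $\varepsilon R_k$, contains a $k$-heavy vertex.

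Let $a,b\in B(p,2R)$ be $k$-heavy, where $R=R_k$. The function $\xi$ is 1-Lipschitz, and

$$\mathrm{exc}(a,b,z)=\min\{d(a,z)+d(z,b)-\ell,\ 2\xi(z),\ 2\ell-2\xi(z)\}.$$

Call a vertex $z\in B(p,20R)$ of a tame path *interior* if $\varepsilon R\le\xi(z)\le\ell-\varepsilon R$. Every interior vertex satisfies

$$0\le d(a,z)-\xi(z)=d(b,z)-(\ell-\xi(z))<\varepsilon R/2.\tag{3}$$

*Proof of Lemma 5.* By validity and (3), no end of a curve in $\mathcal O$ is interior. All interior vertices lie in $B(a,\ell)$. Apply parity to the interior vertices between two levels of $\xi$. It shows that each curve of $\mathcal O$ crosses every level in $[2\varepsilon R,\ell-2\varepsilon R]$ an odd number of times inside $B(a,2\ell)$.

Consequently, for each interval of length $3\varepsilon R$ in this range, each curve has an interior subpath that runs across the interval. By density, the interval contains the coordinate of a heavy interior vertex.

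We claim that all interior $z,z'$ satisfy

$$d(z,z')=|\xi(z)-\xi(z')|+O(\varepsilon R).\tag{4}$$

Let $y$ be heavy and interior. Both $(a,y,z)$ and $(b,y,z)$ have excess below $\varepsilon R$. If $d(y,z)>|\xi(y)-\xi(z)|+2\varepsilon R$, then the middle points of these triples must be $a$ and $b$. By (3), this forces $|\xi(y)+\xi(z)-\ell|\le\varepsilon R$. Choose $y$ with $\xi(y)=\xi(z)+O(\varepsilon R)$ that avoids this exception for both $z$ and $z'$. The triangle inequality gives the upper bound in (4). The lower bound holds because $\xi$ is 1-Lipschitz.

Choose interior $y_i$ with $\xi(y_i)=i\ell/M+O(\varepsilon R)$ for $0<i<M$. Part 1 follows from (3) and (4). Moreover, every curve of $\mathcal O$ has a subpath of diameter at least $\varepsilon R$ within $O(\varepsilon R)$ of each $y_i$. An unstopped child is not diffuse, so by density its gates move by $O(\varepsilon R)$.

Denote the child's data by $a',b',\ell',\xi'$. Then $\ell'=\ell/M+O(\varepsilon R)\in[R_{k-1}/6,R_{k-1}/3]$.

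We check the condition on ends. An end in $\{a,b\}\cap\{s,t\}$ is either a gate of the child, or has distances to $a',b'$ summing to at least $3\ell'-O(\varepsilon R)$. Any other end $z$ has

$$d(a',z)+d(z,b')\ge1.1\ell-(\ell-\ell')-O(\varepsilon R)\ge1.1\ell'.$$

It remains to check oddness. Let $u=(i-\frac12)\ell/M$, and fix an interior $z_0$ with $\xi(z_0)=u+O(\varepsilon R)$. Take a curve of $\mathcal O$ that is tame for the child. By (4), its counted crossings of $\xi=u$ lie within $O(\varepsilon R)$ of $z_0$. By (3) for the child, its counted crossings of $\xi'=\ell'/2$ are at distance $\ell'/2+O(\varepsilon R)$ from both $a'$ and $b'$. So they have $\xi=u+O(\varepsilon R)$ and also lie within $O(\varepsilon R)$ of $z_0$.

On the curve's vertices in $B(z_0,\ell'/10)$, equations (3) and (4) give $\xi'-\ell'/2=\xi-u+O(\varepsilon R)$. Let $S$ consist of those vertices on which the tests $\xi\ge u$ and $\xi'\ge\ell'/2$ disagree. Then $S$ lies within $O(\varepsilon R)$ of $z_0$ and contains no end. The edges leaving $S$ are exactly those counted for one threshold but not the other. So the two counts have the same parity. ∎

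For the next two proofs, put $r=R_k/4$. An *exit* is an edge with exactly one end in $B(s,r)$. Let $b$ be $k$-heavy with $d(s,b)=r+O(\varepsilon R_k)$. On a path that is tame at $(s,k)$, each exit is either *near* $b$, at distance $O(\varepsilon R_k)$, or *opposite* $b$, at distance $2r-O(\varepsilon R_k)$. Parity applied to $S=B(s,r)\cap\{\xi\ge\ell/2\}$ gives:

> (∗) A tame curve with no end in $S$ is odd for $(s,b)$ exactly when it has an odd number of exits near $b$.

*Proof of Lemma 6.* The last assertion is immediate when $k^*=k_0$. Suppose neither alternative holds at $k_0$. Then the set $\mathcal E_{k_0}$ of paths that are tame at $(s,k_0)$ and even for $(s,t)$ has mass at least $4/5-\delta$. Let $\mathcal E_{k+1}$ consist of the paths of $\mathcal E_k$ that are tame at $(s,k+1)$. Put $b_{k_0}=t$.

We claim the following for $k>k_0$, provided the leaks at $s$ on levels $k_0,\dots,k$ sum to at most $1/100$. There is a $k$-heavy $b_k$ at distance $R_k/4+O(\varepsilon R_k)$ from $s$, such that every path in $\mathcal E_k$ leaves $B(s,R_k/4)$ and is odd for $(s,b_k)$.

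To pass from $k\ge k_0$ to $k+1$, put $R=R_{k+1}$ and $r=R/4$. Use the coordinate $\xi$ and length $\ell\ge R/10^4$ of the pair $(s,b_k)$. Both vertices are $(k+1)$-heavy. So by (3), a path of $\mathcal E_{k+1}$ crosses $\xi=\ell/2$ inside $B(s,2r)$ only within $B(s,\ell)$.

The set $B(s,r)\cap\{\xi\ge\ell/2\}$ never contains $s$, and it contains $t$ exactly when $k=k_0$. In either case, parity shows that the path has an odd number of exits with $\xi\ge\ell/2$. Their vertices $z$ are not interior, so

$$\xi(z)\ge\ell-\varepsilon R,\qquad d(b_k,z)\le r-\ell+O(\varepsilon R).$$

By density, choose a $(k+1)$-heavy $b_{k+1}$ within $O(\varepsilon R)$ of such an exit. The second inequality shows that no such exit is opposite $b_{k+1}$. The first shows that every exit near $b_{k+1}$ has $\xi\ge\ell/2$. Now (∗) proves the claim.

No path leaves $B(s,R_H/4)$. Hence one of the windows $W(k_0),W(k_0^+),\dots$ has total leak at least $\delta$. Let $W(k^*)$ be the first. The earlier windows cover $[k_0,k^*]$, so the claim applies at $k^*$. The set $\mathcal E_{k^*}$ gives the last assertion. ∎

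*Proof of Lemma 7.* Truncate the given paths when they first reach distance $R_{k^*-1}$ from $s$, and discard the wild ones. The remaining curves have mass at least $1/2-\delta$, and each has an odd number of exits. By density, choose a heavy $b$ within $O(\varepsilon R_k)$ of an exit.

If the curves with an exit opposite $b$ have mass below $1/100$, then (∗) finishes the proof. Otherwise choose a heavy $b'$ within $O(\varepsilon R_k)$ of an opposite exit. No exit is opposite both $b$ and $b'$, since that would give excess $2r-O(\varepsilon R_k)$. No exit is near both. So every curve is odd for exactly one of $(s,b)$ and $(s,b')$, and one choice has mass at least $1/5$.

The condition on ends holds because the truncated ends are at distance at least $R_k$ from $s$. For $t$, reverse the paths. ∎

*Proof of Lemma 8.* We first prove a *hooking property*. Let $(p,k)$ be an anchor. Suppose a connected set of requests contains a request $(x,i)$ with $i\le k$ and $d(x,p)\le5R_k$, and contains two requests more than $R_k/10^5$ apart. Then it is connected to $(p,k)$.

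Indeed, some sequence of links from $(x,i)$ leaves the $\mathcal W_k$-cluster of $x$. If it reaches level $k$ before leaving, that request is linked to $(p,k)$. Otherwise let $(x',i')$ be its last request before leaving. Then $B(x',10R_{i'+1})$ is split, and $x'$ is the location of an anchor of level at most $i'$. So $(x',i'),\dots,(x',k)$ are all requests, and the last is linked to $(p,k)$.

The *block* of a segment is the set of anchors in its subtree. By Lemma 5, a level-$k$ block lies within $2R_k$ of its base. If the segment is unstopped, its first and last anchors are at least $R_k/200$ apart.

We show by induction on the level that each block is connected, and that the blocks of consecutive segments $(y,y')$ and $(y',y'')$ are connected to each other. The first statement follows from both statements for the children. For the second, there are three cases. If both segments stop, their anchors are linked. If neither stops, they have consecutive children, because their common gate moves to the same vertex. If exactly one stops, the hooking property applies.

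A second induction on $k$ shows that $(s,0)$ is connected to every level-$k$ anchor within $R_k$ of $s$, and, for $k<k^*$, to the block of the level-$k$ root at $s$. This is clear for $k=0$. For $k\ge1$, such an anchor is linked or hooked to the block of the root at level $k-1$. The block of the level-$k$ root contains an anchor $(s,i)$ with $i\le k$, which completes the step. The same holds at $t$.

In case (a) of Lemma 6, the block of $(s,t)$ contains such an anchor at each end. In case (b), the two top anchors are linked. ∎

### A.3 Reserves and funds

The objects below are used only in the analysis.

For each $-\kappa\le i\le H+\kappa$, sample a padded decomposition of diameter $R_i/2$ and refine it by those at higher levels. Assign each edge to the cluster of a fixed endpoint. This gives nested partitions of the edges into *cells*, of diameter at most $R_i$ at level $i$. The edges inside a ball of radius $r$ are split at level $i$ with probability at most $3\beta r/R_i$.

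Let $\Gamma$ be a connected subgraph. A *port* of a cell $q$ is a vertex incident to edges of $\Gamma$ both inside and outside $q$. A family of vertex sets *joins* two points if a chain of successively intersecting members leads from one to the other. Its *weight* is the sum of the diameters of its members. Let $\psi_q(\Gamma)$ be the least weight of a family that joins every two ports connected in $\Gamma\cap q$.

Let $\Gamma_j$ be the union of $N$ independent paths $\gamma_1,\dots,\gamma_N$ of stream $j$. It is connected. Define the *reserves* and the *potential* by

$$\rho_q(j)=\mathbb E\,\psi_q(\Gamma_j),\qquad\Phi_i=\sum_{q\text{ at level }i}\hat f(\rho_q).$$

**Lemma 11.** *For every hierarchy of cells:*

1. *At level $i$ we have $\psi_q\le R_i$, and $\psi_q$ is at most the sum over the subcells of $q$ at any lower level.*
2. *If $\Gamma$ contains a path whose ends are at distance $r$, then the level-$i$ cells containing its edges have total $\psi_q\ge r-2R_i$.*
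3. *$\Phi_i$ is nonincreasing in $i$, and $\Phi_i\le N\cdot\mathrm{LP}$.*

*Proof.* The single set of all ports is feasible. A path changes subcell only at ports, so the union of the families of the subcells is also feasible. Such a union joins the first and last ports on any path, which gives part 2. Using the edges of $\Gamma$ themselves gives $\rho_q\le N\sum_{e\in q}c_ex_e$. Part 3 now follows from monotonicity and subadditivity of $\hat f$. ∎

A *fund* assigns a vector $v_e\in\mathbb R^J_{\ge0}$ to each edge. Its *cost* is $|v|=\sum_e\hat f(v_e)$. At level $k$, its *narrow supply* to $j$ at $p$ is

$$\frac1{R_k}\sum_{e\subseteq B(p,3R_k)}v_e(j).$$

Its *wide supply* uses radius $AR_k$ instead. By convexity, the expectation of a random fund costs at most its expected cost.

For $U\subseteq J$, the contraction $f_U(S)=f(S\cup U)-f(U)$ is monotone and submodular. It satisfies

$$\hat f(x\mathbf 1_U)\le\hat f(x)-\hat f_U(x).\tag{5}$$

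### A.4 Paying for leaks

Fix $k$ and put $R=R_k$. We use *small* cells $q$ at level $k-\kappa$, *medium* cells $Q$ at level $k-\kappa_1$, and a *large* cell $C$ at level $k+\kappa_2$. Their diameters are at most $\sigma=\eta R/100$, $\varepsilon R/100$ and $R_C=100^{\kappa_2}R$, respectively.

Choose a representative vertex in each medium cell. Call $Q$ *deep* if every edge with an end within $1100R$ of its representative belongs to $C$. A subgraph *touches* a cell if it contains one of its edges. Put

$$G(\Gamma)=\sum_{q\subseteq C}\psi_q(\Gamma)-\psi_C(\Gamma)\ge0.$$

**Proposition 12.** *Suppose $\Gamma$ touches three medium cells of $C$, the first of which is deep. Suppose every choice of one vertex from each has diameter at most $51R$ and excess at least $0.4\varepsilon R$. Then $G(\Gamma)\ge\zeta:=\varepsilon R/50$.*

*Proof.* Combine optimal families for the small cells of $C$, and add all their ports as singletons. Every member has diameter at most $\sigma$. Choose ports $x_1,x_2,x_3$ of small cells in the three medium cells.

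If $C$ has no port, then $\psi_C=0$ and the family joins $x_1$ to $x_2$. In that case $G\ge d(x_1,x_2)\ge0.2\varepsilon R$.

Otherwise, each $x_i$ is joined to a port of $C$, and all such ports lie outside $B=B(x_1,1000R)$. Consider the intersection graph of the members that meet $B$. Let $K$ be a component containing some $x_i$, and let $Y_K$ be the union of its members that are not contained in $B$. Replacing $K$ by the single set $Y_K$ preserves all connections between ports of $C$.

Suppose $G<\zeta$. Then $K$ has weight below $\mathrm{diam}(Y_K)+\zeta$. Take a simple chain in $K$ joining a farthest pair of $Y_K$. Its weight exceeds the distance between that pair by less than $\zeta$, and the other members of $K$ have total weight below $\zeta$.

So every point covered by $K$ is within $\zeta$ of the chain. Along the chain, distances agree with differences of cumulative weight up to $\zeta+\sigma$. This has two consequences:

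- Every triple covered by $K$ has excess at most $9\zeta+3\sigma<0.4\varepsilon R$.
- $K$ has weight at least $1800R$, because the chain comes in from the boundary of $B$, passes near $x_i$, and returns.

By the first consequence, the $x_i$ lie in at least two components $K,K'$. Replace both by the single set $Y_K\cup Y_{K'}$, whose diameter is at most $2001R$. This saves more than $\zeta$, a contradiction. ∎

**Proposition 13.** *There are funds $v^0,\dots,v^H$ of total cost $O(\log H)\,\mathrm{LP}$ with the following property. For every stream $j$ and all $p,p'$ with $d(p,p')\le2R_k$, the wide supply of $v^k$ to $j$ at $p'$ is at least $\mathrm{leak}_j(p,k)$.*

*Proof.* Fix $k$, the hierarchy, and a large cell $C$. Write

$$a_Q=\sum_{q\subseteq Q}\rho_q,\qquad a=\sum_{Q\subseteq C}a_Q,\qquad D=a-\rho_C.$$

Thus $D(j)=\mathbb E\,G(\Gamma_j)$. Let $w$ and $g$ be as in (2), and let $\Delta$ be the value of either side of (2). Then

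$$\sum_Q\hat g(a_Q)+w\cdot D\le\Delta.\tag{6}$$

*Overflowing streams.* Let $S_0=\{j:a(j)\ge2R_C\}$. Since $\rho_C\le\min(a,R_C)$,

$$R_Cf(S_0)\le\hat f(a)-\hat f(\min(a,R_C))\le\Delta.\tag{7}$$

*Flagged cells.* Put $\theta_0=\theta^2\eta/2$. By (6) and averaging, there is $\tau\in[\theta_0R/2,\theta_0R]$ such that the sets $T_Q=\{j:a_Q(j)\ge\tau\}$ satisfy $\sum_Qg(T_Q)=O(\Delta/R)$. Say that $j$ *occupies* $Q$ if $j\in T_Q$. A stream outside $S_0$ occupies $O(1)$ cells.

Give each medium cell the label of its representative at scale $100R$, with numbers rounded up to multiples of $100\varepsilon_0R$. Any resulting distance estimate of at most $50R$ is accurate to within $\varepsilon R/100$, as is the estimate of any distance of at most $50R$.

A deep cell $Q$ is *flagged* for $j$ if, together with two cells occupied by $j$, it has estimated distances at most $50R$ and estimated excess at least $\varepsilon R/2$. These three cells meet the geometric conditions of Proposition 12. We claim that

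$$\sum_{Q\text{ flagged for }j}a_Q(j)=O(D(j)).\tag{8}$$

Since $\sum_q\psi_q\le R_C+G$, every collection $\mathcal S$ of medium cells satisfies

$$\sum_{Q\in\mathcal S}a_Q(j)\le D(j)+NR_C\Pr[\gamma_1\text{ touches a cell of }\mathcal S].\tag{9}$$

If $D(j)\ge\tau/2$, then $a(j)\le R_C+D(j)=O(D(j))$, and (8) holds. Otherwise (9) shows that a random path touches each occupied cell with probability $\Omega(1)$. Given that $\gamma_1$ touches a flagged cell, the independent paths $\gamma_2,\gamma_3$ touch its two witnesses with probability $\Omega(1)$. Proposition 12 then gives

$$D(j)\ge\Omega(R)\Pr[\gamma_1\text{ touches a flagged cell}].$$

Together with (9), this proves (8).

*Recognizing flags with few set operations.* Hash the names in the labels independently and uniformly into a large constant range. The *color* of a cell is its hashed label, so there are $O(1)$ colors. Estimate distances between colors by treating equal hash values as equal names.

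For a color $\chi$, let $T_\chi$ be the union of the sets $T_Q$ of that color. Let $U_\chi$ be the union of $T_{\chi'}\cap T_{\chi''}$ over all color pairs that pass the flag test with $\chi$. Since $g$ is nonnegative and submodular, $g(U_\chi)=O(\Delta/R)$.

Fix $j\notin S_0$ and a deep $Q$. With probability at least $0.9$, the hash is injective on the $O(1)$ names of $Q$ and of the cells occupied by $j$. In that event, $j\in U_{\mathrm{color}(Q)}$ exactly when $Q$ is flagged for $j$.

Next we show that, for any set $U$ and any collection $\mathcal S$ of medium cells,

$$\sum_{Q\in\mathcal S}\hat g(a_Q\mathbf 1_U)\le\Delta+R_C\,g(U).\tag{10}$$

Put $b=\sum_{\mathcal S}a_Q$ and $b'=\min(b,R_C)$, so that $b-b'\le D$. From $f_U(S)\ge w(S\setminus U)-g(U)$ we get

$$\sum_{\mathcal S}\hat f_U(a_Q)\ge\hat f_U(b')\ge w\cdot(b'\mathbf 1_{J\setminus U})-R_C\,g(U).$$

By (5), the left side of (10) is therefore at most $\sum_{\mathcal S}\hat g(a_Q)+w\cdot(b-b')+R_C\,g(U)$. Now (6) gives (10). Applying (10) once per color yields

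$$\sum_{Q\text{ deep}}\hat g\big(a_Q\mathbf 1_{U_{\mathrm{color}(Q)}}\big)=O(\Delta).$$

Repeat with an odd number $O(\log H)$ of independent hashes. For deep $Q$, let $y_Q$ be the coordinatewise median of the resulting vectors. A sorting network computes this median by replacing pairs of vectors with their minimum and maximum. Such a step never increases the sum of $\hat g$, and $\hat g\ge0$. Hence $\sum_Q\hat g(y_Q)=O(\Delta\log H)$.

For $j\notin S_0$, with probability at least $1-1/(2H)$, the entry $y_Q(j)$ equals $a_Q(j)$ if $Q$ is flagged and $0$ if it is not. For $j\in S_0$ we have $a(j)\le2D(j)$. Using (6), (8) and $f=g+w$, we obtain

$$\mathbb E\sum_Q\hat f(y_Q)\le O(\Delta\log H)+\frac1H\sum_{q\subseteq C}\hat f(\rho_q).\tag{11}$$

*The cost.* Place the vector $R\mathbf 1_{S_0}+\sum_Qy_Q$ on one edge of $C$. Do this for every $C$, average over the hierarchy and the hashes, and multiply by a large constant. This defines $v^k$. By (7) and (11),

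$$|v^k|\le O(\log H)\,\mathbb E[\Phi_{k-\kappa}-\Phi_{k+\kappa_2}]+O(\mathrm{LP}/H).$$

By Lemma 11, these costs sum to $O(\log H)\,\mathrm{LP}$.

*The supply.* Fix $j$ and $p$. With probability at least $0.9$, the edges inside $B(p,1200R)$ lie in one large cell $C$. The vector of this cell counts toward the wide supply at $p'$.

Suppose first that $(p,k)$ is diffuse. On each of the $N$ sampled paths that has a witnessing subpath, mark at least $\varepsilon/(4\eta)$ vertices of that subpath, pairwise at least $2\eta R$ apart. None is heavy. So with probability at least $1-N\theta=1/2$, a given mark is farther than $\eta R$ from all the other sampled paths.

From each such isolated mark, follow its path to distance $\eta R/4$. These subpaths use disjoint sets of small cells, and each contributes at least $\eta R/5$ by Lemma 11. Therefore

$$a(j)\ge N\cdot\frac1{100}\cdot\frac{\varepsilon}{4\eta}\cdot\frac12\cdot\frac{\eta R}5\ge2R_C.$$

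So $j\in S_0$, and the supply before scaling is $\Omega(1)$.

Otherwise, condition on $\gamma_1$ being wild, with witnesses $z,y,y'$. They are pairwise at least $\varepsilon R/2$ apart. With probability at least $0.7$ over the hierarchy, the large cell above exists, and each of $B(y,3\eta R)$ and $B(y',3\eta R)$ lies in a single medium cell.

Both of these medium cells are occupied by $j$. Indeed, a fresh copy of $\Gamma_j$ comes within $\eta R$ of both $y$ and $y'$ with probability at least $\theta^2$. Lemma 11 then gives $a_Q(j)\ge\theta_0R$ for each of them. Consequently, every medium cell with a vertex within $2\eta R$ of $z$ is flagged.

With probability at least $\theta$, the path $\gamma_2$ passes near $y$. Then $\Gamma_j$ contains a path from $z$ to distance $\eta R$, which contributes at least $\eta R/2$ to flagged cells. Hence

$$\mathbb E\sum_{Q\subseteq C\text{ flagged}}a_Q(j)\ge\Omega(R)\,\mathrm{leak}_j(p,k),$$

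where the sum is $0$ if $C$ does not exist.

For $j\notin S_0$, the vectors $y_Q$ retain at least half of this sum in expectation. If $j\in S_0$ with probability at least $0.1$, the term $R\mathbf 1_{S_0}$ already gives supply $\Omega(1)$. If not, exclude that event from the argument above, which lowers $0.7$ to $0.6$. In all cases the supply is at least the leak after scaling. ∎

### A.5 Moving funds to finer scales

Call $(p,k)$ *busy* for $j$ if, with probability at least $1/10$, its random path meets $B(p,R_k)$ and has diameter at least $R_k/100$.

Every request is busy. The paths used in Sections 4.2–4.3 have diameter at least $R_{k^*}/100$, and no request has level above $k^*$. By Lemmas 5–7, such paths of mass at least $1/10$ pass within $R_k$ of each level-$k$ anchor. A hook has the location of an anchor and at least its level.

**Proposition 14.** *Let $0\le k\le k'\le H$ and $\alpha>0$, and let $v^k,\dots,v^{k'}$ be any funds. There is a fund of cost*

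$$O\Big(\frac1\alpha\sum_{i=k}^{k'}|v^i|+\mathbb E[\Phi_{k-\kappa}-\Phi_{k'+\kappa}]\Big)$$

*whose narrow level-$k$ supply to $j$ at $p$ is at least 1 whenever $(p,k)$ is busy for $j$ and the wide supplies of the $v^i$ there, each at its own level, sum to at least $\alpha$.*

*Proof.* For a cell $q$ at level $i+\kappa$ with $k\le i\le k'$, put $u_q=R_i^{-1}\sum_{e\in q}v^i_e$. Put $u_q=0$ at other levels. Let $V_q$ be the sum of these vectors over $q$ and its ancestors. Define

$$I(x,V)=\int_0^{\alpha/2}\big(\hat f(x)-\hat f_{\{V>\tau\}}(x)\big)\,d\tau.$$

Then $I(x,0)=0$. Contractions are monotone and subadditive, so the children $q'$ of $q$ satisfy

$$\sum_{q'}I(\rho_{q'},V)\le I(\rho_q,V)+\frac\alpha2\Big(\sum_{q'}\hat f(\rho_{q'})-\hat f(\rho_q)\Big).$$

For $U\subseteq U'$ we have $f_U(S)-f_{U'}(S)\le f(U')-f(U)$. Integrating gives

$$I(x,V+u)-I(x,V)\le\|x\|_\infty\big(\hat f(V+u)-\hat f(V)\big)\le\|x\|_\infty\hat f(u).$$

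Apply these two inequalities from level $k'+\kappa$ down to level $k-\kappa$. Using Lemma 11 and then (5), we obtain

$$\sum_{q\text{ at level }k-\kappa}\hat f\big(\rho_q\mathbf 1_{\{V_q\ge\alpha/2\}}\big)\le\Phi_{k-\kappa}-\Phi_{k'+\kappa}+\frac{2\cdot100^\kappa}\alpha\sum_i|v^i|.$$

Place each vector on the left on an edge of its cell, and average over the hierarchy.

Now fix $j$ and $p$ as in the statement. Each ball $B(p,AR_i)$ is split at level $i+\kappa$ with probability at most $0.1$. By Markov's inequality, with probability at least $0.8$ the unsplit levels carry at least half of the total wide supply. In that event, $V_q(j)\ge\alpha/2$ for every cell $q$ at level $k-\kappa$ with an edge in $B(p,2R_k)$.

Since $(p,k)$ is busy, Lemma 11 shows that these cells have total reserve $\Omega(R_k)$ for $j$. Scaling by a constant finishes the proof. ∎

### A.6 Proof of Theorem 4

Feasibility follows from Lemma 8. We bound the cost in three steps.

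*Anchors.* At level 0, a constant multiple of the fund $(c_ex_e)_e$ gives narrow supply 1 at every busy point.

An anchor $(p,k)$ with $k\ge1$ has leaks summing to at least $\delta$ on levels $i\in W(k)$, each measured within $2R_i$ of $p$. Apply Proposition 14 to the funds of Proposition 13 on this window, with $\alpha=\delta$. This gives one fund $z^k$ with narrow supply at least 1 at all level-$k$ anchors of all streams. Each level lies in $O(\log H)$ windows, even after the windows are extended by $\kappa$ on both sides. Therefore

$$\sum_k|z^k|\le O\Big(\frac{\log H}\delta\Big)\sum_i|v^i|+O(\log H)\,\mathrm{LP}=O(\log^3H)\,\mathrm{LP}.$$

*Hooks.* For $i\le k$, apply Proposition 14 on levels $i,\dots,k$, with $z^k$ as the only nonzero input and $\alpha=1$. The resulting fund supplies every possible level-$i$ hook of a level-$k$ anchor, and it does not depend on $\mathcal W_k$.

Keep an edge of this fund only if $\mathcal W_k$ splits the ball of radius $1003R_i$ around a fixed endpoint of the edge. Actual hooks lose no supply, and each edge is kept with probability $O(100^{i-k})$. The total expected cost is at most

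$$\sum_{i\le k}O(100^{i-k})\Big(|z^k|+\mathbb E[\Phi_{i-\kappa}-\Phi_{k+\kappa}]\Big)=O\Big(\sum_k|z^k|+\mathrm{LP}\Big).$$

*Relays.* Let $v$ be the sum of the level-$i$ funds for anchors and hooks. For an edge $e$ with fixed endpoint $x$, consider the relay decompositions at levels $i$ and $i-1$ (only level 0 if $i=0$). Let $n_e$ be the least index by which each of these sequences has left $B(x,4000R_i)$ unsplit at least once. Each trial succeeds with probability at least $0.6$, so $\mathbb E\,n_e^2=O(1)$.

Say that $e$ *serves* a pair of clusters from these sequences if both contain $x$ and both have index at most $n_e$. It serves $O(n_e^2)$ pairs.

Consider a link from $(p,i)$ to a request of level $i$ or $i-1$. Every edge inside $B(p,3R_i)$ serves the pair of clusters that defines its two relays. So if $S$ is the set of streams that use this pair, then

$$R_i\mathbf 1_S\le\sum_{e\text{ serving the pair}}v_e,\qquad\text{and hence}\qquad R_if(S)\le\sum_{e\text{ serving the pair}}\hat f(v_e).$$

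These streams share one fixed shortest path, of length $O(R_i)$, between the two relays. Summing over pairs gives expected cost $O(|v|)$ at level $i$.

Joining $s_j$ and $t_j$ to their level-0 relays costs $O(R_0)f(\{j\})$. Since $\ell_j\ge mR_0$ and $\ell_jf(\{j\})\le\mathrm{LP}$, these costs sum to $O(\mathrm{LP})$.

By subadditivity and monotonicity, concatenating the paths and removing cycles costs no more than the sum of these terms. The expected total is $O(\log^3H)\,\mathrm{LP}$, and $H=O(\log m)$. Summing over the classes proves Theorem 4, and with it Theorem 3. ∎
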